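\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rlog}{R_{\log}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Size}{Size}

\newtheorem{theorem}{Theorem}
\newtheorem*{informaltheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Optimal Scores and Consistent Surrogate Risks\\ for Adversarially Robust Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

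\begin{abstract}
We study how small adversarially robust prediction sets can be.
Robust conformal prediction turns any score into sets that, with probability $1-\alpha$, contain the true label under every perturbation of the input within a ball.
We show that a single score, the density of the attack of maximum entropy, minimizes the expected size at clean inputs for all $\alpha$ at once, and we characterize the losses whose minimizing sequences reach this optimum.
For one convex surrogate we prove a sharp excess risk bound that does not depend on the number of labels.
It yields a procedure that is valid at every sample size and asymptotically optimal for every classification problem.
By contrast, exact adversarial training with the cross-entropy can produce sets that are too large by a factor proportional to the number of labels.
\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal prediction replaces a point prediction by a set of labels that contains the truth with a prescribed probability $1-\alpha$ \citep{vovk}. The guarantee holds for any model, but it is lost when an adversary perturbs the test input. Robust conformal prediction restores it by enlarging the sets \citep{gendler}. A set that contains most of the labels is of no use, so the main concern of this area is to keep the sets small.

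Without an adversary, this concern has a complete answer. The smallest sets are obtained by thresholding the conditional probability of the label \citep{lei,sadinle}. The same score is optimal for every $\alpha$, and it can be learned by minimizing the cross-entropy.

The adversarial setting has no such theory. Many papers shrink robust sets through tighter certificates or new training objectives \citep{yan,cas,jeary,liu,bao,rcp1}, without an optimum to compare against. Robust accuracy is a poor guide: \citet{liu} find that methods which improve it often enlarge the sets. To our knowledge, three basic questions are open. How small can robust prediction sets be? Is there an optimal score? Which training objectives find it?

We answer all three with the method that \citet{fnw} introduced for binary classification. An optimal attack, supplied by a minimax theorem, turns the robust problem into a pointwise one. Approximate complementary slackness then carries the pointwise conclusions back along minimizing sequences.

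\medskip\noindent\textbf{Our Contributions:}
\begin{itemize}
\item In Section~\ref{sec:minimax} we determine the smallest robust prediction sets. At every coverage level they are superlevel sets of one function $q^*$, with randomization at the threshold. Thresholding the conditional probability, or the output of cross-entropy adversarial training, can be worse by a factor of order $K$, the number of labels.

\item In Section~\ref{sec:consistent} we characterize the losses that learn these sets.
\begin{informaltheorem}
Train a score by minimizing $\E[\sup_{\|x'-X\|\le\e}\phi(f(x',Y))+\sum_y\psi(f(X,y))]$, and calibrate it with a slightly noisy threshold. Minimizing sequences always give asymptotically smallest robust sets, at all coverage levels, if and only if $q\mapsto\min_a q\phi(a)+\psi(a)$ is strictly concave on $[0,1]$. Without the noise, no choice of $\phi$ and $\psi$ has this property.
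\end{informaltheorem}

\item In Section~\ref{sec:quantitative} we study the convex risk
\[
\Rlog(f)=-\E\inf_{\|x'-X\|\le\e}f(x',Y)+\log\E\sum_y e^{f(X,y)} .
\]
An excess risk of $\Delta$ costs at most $\sqrt{\Delta/2}$ in robust coverage, relative to the best predictor of the same size, and the constant is sharp. We deduce a finite-sample size bound and a universally consistent procedure.
\end{itemize}

Convex losses therefore suffice for robust prediction sets with any number of labels, although no convex margin loss is adversarially consistent for binary classification \citep{meunier}.

Throughout, coverage is measured under the worst perturbation and size is measured at the clean input. The second choice matters. If the adversary is instead allowed to maximize the size, we show that no score need be optimal at two levels simultaneously (Proposition~\ref{prop:worst}).

\section{Related Works}\label{sec:related}

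\citet{gendler} obtained robust coverage through randomized smoothing. \citet{yan} repaired the guarantee for finitely many smoothing samples, and adapted the conformal training of \citet{stutz} to reduce the size. \citet{cas,rcp1} and \citet{jeary} use sharper or cheaper certificates. We take the device of calibrating on worst-case scores from \citet{cas} and \citet{jeary}. \citet{ghosh} ask for coverage under most perturbations only. \citet{liu} and \citet{bao} design adversarial training objectives aimed at small sets, and \citet{qian} analyze calibration under attack and the effect of adversarial training on size. We are not aware of a result in this literature that identifies the minimum size over all robust predictors or proves that a method approaches it.

Our tools come from robust testing and adversarial classification. \citet{huber} showed that one least favorable distribution can serve at all testing levels. \citet{pydi} and \citet{fnwminimax} proved minimax theorems for binary adversarial risks. Theorem~\ref{th:minimax} is the form that these results take in our setting, and we do not claim its principle as new. We prove it because we need continuous approximants and the bound $q^*\le1$. \citet{fnw} combined such a theorem with approximate complementary slackness to characterize adversarial consistency, and \citet{frank} made their result quantitative. The counterexample in Proposition~\ref{prop:ties} adapts those of \citet{meunier} and \citet{fnw}. \citet{bungert} and \citet{li} exploit the fact that adversarial risks decompose over level sets. Finally, learning density level sets against a reference measure goes back at least to \citet{steinwart}, and for $\e=0$ our surrogates are standard objectives for density ratios \citep{donsker,nguyen}.

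\section{Problem Setup}\label{sec:setup}

Section~\ref{sec:sets} defines robust prediction sets and their calibration. Section~\ref{sec:surrogates} introduces the surrogates, and Section~\ref{sec:minimax} derives the optimal sets from a minimax theorem.

\subsection{Robust Prediction Sets}\label{sec:sets}

Inputs lie in $\R^d$ with a norm $\|\cdot\|$, and labels lie in a compact metric space $\cY$. Sets of labels are measured by a finite Borel measure $\nu$ of total mass $K$. The data have law $\PP$ on $\cZ=\R^d\times\cY$, with input marginal $\PP_X$. Put $\mu=\PP_X\otimes\nu$.

\begin{assumption}\label{as:density}
$\PP$ has a density $\pi\colon\cZ\to[0,1]$ with respect to $\mu$.
\end{assumption}

In classification, $\nu$ counts the $K$ labels and $\pi$ is the conditional probability, so the assumption always holds. After rescaling Lebesgue measure, it also covers regression with bounded responses and a bounded conditional density.

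For $z=(x,y)$, let $B_\e(z)=\{(x',y):\|x'-x\|\le\e\}$ and define\footnote{If $f$ is Borel, the set $\{I_\e f<t\}$ is analytic. Hence $I_\e f$ and $S_\e f$ are universally measurable, and we integrate them against completed measures.}
\[
I_\e f(z)=\inf_{z'\in B_\e(z)}f(z'),\qquad S_\e f(z)=\sup_{z'\in B_\e(z)}f(z').
\]
For bounded $f$ and non-decreasing $r$,
\begin{equation}\label{eq:commute}
I_\e(r\circ f)\ge r\circ I_\e f,\quad\text{with equality if $r$ is continuous.}
\end{equation}

A \emph{predictor} is a Borel function $p\colon\cZ\to[0,1]$, where $p(x,y)$ is the probability of including $y$ in the set at $x$. Its robust coverage and its size are
\[
\Cov(p)=\int I_\e p\,d\PP,\qquad \Size(p)=\int p\,d\mu .
\]
The optimal size at level $\alpha\in(0,1)$ and the optimal coverage at size $s$ are
\[
L(\alpha)=\inf\{\Size(p):\Cov(p)\ge1-\alpha\},\qquad \Gamma(s)=\sup\{\Cov(p):\Size(p)\le s\}.
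\]
The function $L$ is convex, hence continuous, because $\Cov$ is concave and $\Size$ is linear.

These benchmarks apply to every method. Consider any randomized rule for producing sets, whose randomness may include its training data, and let $p$ be its inclusion probability. Its expected size is $\Size(p)$. The probability that it includes $Y$ at all perturbations of $X$ is at most $\Cov(p)$. Conversely, if $U$ is uniform on $[0,1]$, the rule $x\mapsto\{y:p(x,y)\ge U\}$ achieves $\Cov(p)$, even against an adversary who sees $U$.

We measure the suboptimality of $p$ by its \emph{coverage gap} $\Gamma(\Size(p))-\Cov(p)$. The next lemma converts a bound on the gap into a bound on the size.

\begin{lemma}\label{lemma:size}
If $\Gamma(\Size(p))\le1-\beta$ for some $\beta\in(0,1)$, then $\Size(p)\le L(\beta)$.
\end{lemma}
\begin{proof}
Otherwise some $p'$ has $\Cov(p')\ge1-\beta$ and $\Size(p')<\Size(p)$. For small $\theta>0$, the predictor $(1-\theta)p'+\theta$ has size at most $\Size(p)$ and coverage above $1-\beta$, a contradiction.
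\end{proof}

Conformal calibration turns a bounded Borel \emph{score} $f$ into sets. Fix a width $\rho>0$ and a bounded measurable \emph{certificate} $b\le I_\e f$. Take $m\ge1/\alpha$ independent examples $Z_i\sim\PP$ and independent uniform variables $U,U_1,\dots,U_m$. Let $\tau$ be the $\lfloor\alpha(m+1)\rfloor$-th smallest of the numbers $b(Z_i)-\rho U_i$, and at the observed input $x'$ return
\begin{equation}\label{eq:conformal}
\hat C(x')=\{y: f(x',y)-\rho U\ge\tau\}.
\end{equation}
Given $\tau$, the inclusion probability of this rule is $r_{\tau,\rho}\circ f$, where
\[
r_{\tau,\rho}(a)=\min\big(1,\max((a-\tau)/\rho,0)\big).
\]
The largest coverage gap that calibration can produce from $f$ is
\[
G_\rho(f)=\sup_{\tau\in\R}\ \Gamma\big(\Size(r_{\tau,\rho}\circ f)\big)-\Cov(r_{\tau,\rho}\circ f).
\]

\subsection{Surrogate Risks}\label{sec:surrogates}

The usual candidates for the score are the conditional probability $\pi$, its inflation $S_\e\pi$, and the result of adversarial training with the cross-entropy. Each can fail, however the threshold is chosen or randomized.

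\begin{prop}\label{prop:baselines}
Consider classification with $K\ge2$ labels, and let $\e>0$ and $\alpha\in(0,1)$. Below, $r\colon[0,1]\to[0,1]$ is any non-decreasing function.
\begin{enumerate}
\item There is a distribution with $L(\alpha)\le1$ such that, for $f=\pi$ and for $f=S_\e\pi$, the bound $\Cov(r\circ f)\ge1-\alpha$ implies $\Size(r\circ f)\ge(1-\alpha)K$.
\item Suppose that $\R^d$ contains $K$ unit vectors at mutual distances greater than $1$, as it does for every $\ell_p$ norm when $d\ge K$. There is a distribution for which $\int S_\e(-\log f)\,d\PP$ attains its minimum over scores $f\ge0$ with $\sum_yf(\cdot,y)=1$, and for every minimizer, $\Cov(r\circ f)\ge1-\alpha$ implies $\Size(r\circ f)\ge\alpha(K-1)L(\alpha)$.
\end{enumerate}
\end{prop}
Appendix~\ref{app:baselines} gives the proof. We therefore drop the normalization over labels and use one loss for coverage and another for size. For Borel $f\colon\cZ\to[0,1]$, let
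\[
R(f)=\int S_\e(\phi\circ f)\,d\PP+\int\psi\circ f\,d\mu .
\]

\begin{assumption}\label{as:loss}
The loss $\phi\colon[0,1]\to[0,\infty]$ is continuous and strictly decreasing. The loss $\psi\colon[0,1]\to[0,\infty)$ is continuous and non-decreasing.
\end{assumption}

With the convention $0\cdot\infty=0$, define for $q,a\in[0,1]$
\[
C(q,a)=q\phi(a)+\psi(a),\qquad C^*(q)=\min_aC(q,a),\qquad M(q)=\{a:C(q,a)=C^*(q)\}.
\]
The function $C^*$ is finite and concave, and each $M(q)$ is non-empty and compact.

\begin{definition}
The pair $(\phi,\psi)$ is \emph{conformally consistent} if, for every label space and every distribution satisfying Assumption~\ref{as:density}, every minimizing sequence $f_n$ of $R$ satisfies
\[
\lim_{\rho\to0}\limsup_{n\to\infty}G_\rho(f_n)=0 .
\]
\end{definition}

By Lemma~\ref{lemma:size} and the continuity of $L$, the resulting predictors of coverage $1-\alpha$ then have size approaching $L(\alpha)$, for every $\alpha$.

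Our counterexamples use distributions that we call \emph{separated}: the support of $\PP_X$ is finite, and its points are more than $2\e$ apart. Every score satisfies $R(f)\ge\int C^*(\pi)\,d\mu$. For a separated distribution, equality holds if $f$ is constant on $B_\e(z)$ with a value in $M(\pi(z))$, for each $z$ in the support of $\mu$. Such a score is therefore a minimizer.

Standard conformal prediction uses randomness only to break exact ties, which corresponds to $\rho=0$. This is not enough against an adversary, whatever the loss.

\begin{prop}\label{prop:ties}
Let $\e>0$, let $(\phi,\psi)$ satisfy Assumption~\ref{as:loss}, and consider $K$ labels with $\alpha+1/K<1$. There are a distribution with $L(\alpha)\le2$ and a minimizing sequence $f_n$ of $R$ such that every predictor $\one_{f_n>\tau}+\theta\one_{f_n=\tau}$ of coverage at least $1-\alpha$ has size at least $\alpha K$.
\end{prop}
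\begin{proof}
Put $\beta=\alpha+1/K$. With probability $\beta$, let $X=0$ with a uniform label. Otherwise let $X=x_1$ with label $1$, where $\|x_1\|>2\e$. Include label $1$ within distance $\e$ of $x_1$, and include each label with probability $1/(\beta K)$ within distance $\e$ of $0$. This predictor has coverage $1-\alpha$ and size $2-\beta$.

Let $f$ be a minimizer of the form described above, equal to some $a\in M(1/K)$ whenever $\|x\|\le\e$. Choose $a_n'<a_n$ in $(0,1)$, both tending to $a$. Let $f_n$ equal $a_n$ at $x=0$, equal $a_n'$ for $0<\|x\|\le\e$, and equal $f$ elsewhere. By continuity, $R(f_n)\to R(f)$. Coverage above $1-\beta$ requires $\tau\le a_n'$. Then all labels are included at $x=0$, so the size is at least $\beta K$.
\end{proof}

\citet{fnw} avoid the analogous failure in classification by using losses whose minimizers stay away from the threshold. That remedy is unavailable here, because calibration moves the threshold onto the tie. The noise in \eqref{eq:conformal} removes the discontinuity at the threshold instead.

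\subsection{A Minimax Theorem and the Smallest Sets}\label{sec:minimax}

An \emph{attack} is the second marginal of a probability measure $\gamma$ on $\cZ\times\cZ$ that has first marginal $\PP$ and is concentrated on $\{(z,z'):z'\in B_\e(z)\}$. Write $\cA$ for the set of attacks. Since $I_\e f(z)\le f(z')$ for $\gamma$-almost every $(z,z')$,
\begin{equation}\label{eq:weak}
\int I_\e f\,d\PP\le\int f\,d\QQ\qquad\text{for all $\QQ\in\cA$ and all bounded Borel $f$.}
\end{equation}

\begin{theorem}\label{th:minimax}
There are an attack $\PP^*$, with coupling $\gamma$, and a Borel function $q^*\colon\cZ\to[0,1]$ such that
\begin{equation}\label{eq:saddle}
d\PP^*=q^*\,d\mu\qquad\text{and}\qquad I_\e q^*(z)=q^*(z')\quad\text{for $\gamma$-a.e.\ }(z,z').
\end{equation}
Moreover, there are continuous $f_n\colon\cZ\to[0,1]$ such that $f_n\to q^*$ $\mu$-a.e.\ and $I_\e f_n(z)\to q^*(z')$ $\gamma$-a.e.
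\end{theorem}

The proof is in Appendix~\ref{app:minimax}. In words, $\PP^*$ is a strongest attack on its own density. Lemma~\ref{lemma:entropy} will identify it as the attack of maximum entropy. We fix $\PP^*$, $\gamma$ and $q^*$ from now on.

\begin{theorem}\label{th:oracle}
For every $\alpha\in(0,1)$ there are $t>0$ and $\theta\in[0,1]$ such that $p_\alpha=\one_{q^*>t}+\theta\one_{q^*=t}$ has robust coverage $1-\alpha$ and
\[
\Size(p_\alpha)=L(\alpha)=\max_{\QQ\in\cA}\ \inf\Big\{\Size(p):\int p\,d\QQ\ge1-\alpha\Big\}.
\]
The maximum is attained at $\PP^*$ for all $\alpha$.
\end{theorem}
\begin{proof}
By \eqref{eq:weak}, every predictor $p$ and every $t\ge0$ satisfy
\begin{equation}\label{eq:np}
\Cov(p)\le\int p\,q^*\,d\mu\le t\Size(p)+\int(q^*-t)_+\,d\mu .
\end{equation}
Choose $t$ and $\theta$ so that $\int p_\alpha\,d\PP^*=1-\alpha$. Then $t>0$, because $\PP^*(q^*>0)=1$. The second inequality in \eqref{eq:np} is an equality for $p_\alpha$. So is the first, since \eqref{eq:commute} and \eqref{eq:saddle} give $I_\e p_\alpha(z)\ge p_\alpha(z')$ $\gamma$-a.e. Hence $\Cov(p_\alpha)=1-\alpha$, and every $p$ with $\int p\,d\PP^*\ge1-\alpha$ has $\Size(p)\ge\Size(p_\alpha)$. It follows that $\Size(p_\alpha)$ equals both $L(\alpha)$ and the infimum at $\PP^*$. For any other attack, the infimum is at most $L(\alpha)$ by \eqref{eq:weak}.
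\end{proof}

For $\e=0$ we have $q^*=\pi$ almost everywhere, and we recover the sets of \citet{sadinle}. For $\e>0$, the optimal score need not sum to one over the labels. For example, let $X$ be uniform on $[-1,1]$, let $Y=\operatorname{sign}X$, and let $\e\le1$. Stretching each class uniformly by $\e$ across the origin verifies \eqref{eq:saddle} for $q^*(x,y)=\one_{xy\ge-\e}/(1+\e)$. Thus $L(\alpha)=(1-\alpha)(1+\e)$.

\section{Conformally Consistent Losses}\label{sec:consistent}

The supremum in $R$ ties together the values of $f$ at nearby inputs, so $R$ cannot be minimized point by point. Following \citet{fnw}, we split the excess risk into two non-negative parts. One is a pointwise excess risk under $\PP^*$. The other measures how far $\PP^*$ is from being the strongest attack on $f$.

\subsection{Approximate Complementary Slackness}

We need the following facts about pointwise minimizers, proved in Appendix~\ref{app:losses}.

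\begin{lemma}\label{lemma:link}
The function $\sigma(q)=\min M(q)$ is non-decreasing. If $C^*$ is strictly concave, there is a uniformly continuous non-decreasing $\lambda\colon\R\to[0,1]$ that equals $q$ on $M(q)$ for every $q$. Otherwise, $M(q)\cap M(q')\neq\emptyset$ for some $0<q<q'<1$.
\end{lemma}

\begin{prop}\label{prop:slackness}
The minimum of $R$ is $R_*=\int C^*(q^*)\,d\mu$. Whenever $R(f)<\infty$,
\begin{equation}\label{eq:slackness}
R(f)-R_*=\int\big[\phi(I_\e f(z))-\phi(f(z'))\big]\,d\gamma+\int\big[C(q^*,f)-C^*(q^*)\big]\,d\mu,
\end{equation}
and both integrands are non-negative almost everywhere.
\end{prop}
\begin{proof}
Assumption~\ref{as:loss} gives $S_\e(\phi\circ f)=\phi\circ I_\e f$, and \eqref{eq:saddle} gives $\int\phi(f(z'))\,d\gamma=\int q^*\phi(f)\,d\mu$. This proves \eqref{eq:slackness} with $R_*=\int C^*(q^*)\,d\mu$. The first integrand is non-negative because $I_\e f(z)\le f(z')$, and the second by the definition of $C^*$. So $R\ge R_*$. For $f=\sigma\circ q^*$, equations \eqref{eq:commute} and \eqref{eq:saddle} give $I_\e f(z)\ge f(z')$ $\gamma$-a.e., and therefore $R(f)\le\int C(q^*,\sigma(q^*))\,d\mu=R_*$.
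\end{proof}

The coverage gap splits in the same way.

\begin{prop}\label{prop:gap}
Let $\lambda\colon\R\to[0,1]$ be non-decreasing, and put $\omega(\rho)=\sup_a\lambda(a+\rho)-\lambda(a)$. Every bounded Borel score satisfies
\begin{equation}\label{eq:gap}
G_\rho(f)\le\frac1\rho\int\big[f(z')-I_\e f(z)\big]\,d\gamma+\int|q^*-\lambda\circ f|\,d\mu+K\omega(\rho).
\end{equation}
\end{prop}
\begin{proof}
Fix $\tau$ and let $p=r_{\tau,\rho}\circ f$. Since $r_{\tau,\rho}$ is $1/\rho$-Lipschitz, \eqref{eq:commute} gives
\[
\int p\,q^*\,d\mu-\Cov(p)=\int\big[r_{\tau,\rho}(f(z'))-r_{\tau,\rho}(I_\e f(z))\big]\,d\gamma\le\frac1\rho\int\big[f(z')-I_\e f(z)\big]\,d\gamma .
\]
Next apply \eqref{eq:np}, with $t=\lambda(\tau)$, to all predictors of size at most $\Size(p)$. This yields
\[
\Gamma(\Size(p))-\int p\,q^*\,d\mu\le\int\big[(1-p)(q^*-t)_++p\,(t-q^*)_+\big]\,d\mu .
\]
Where $p>0$ we have $f>\tau$, so $\lambda\circ f\ge t$. Where $p<1$ we have $f<\tau+\rho$, so $\lambda\circ f\le t+\omega(\rho)$. The last integrand is thus at most $|q^*-\lambda\circ f|+\omega(\rho)$. Add the two bounds and use $\mu(\cZ)=K$.
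\end{proof}

\subsection{Conformal Consistency}

It remains to show that each term of \eqref{eq:slackness} controls the matching term of \eqref{eq:gap}. The first comparison uses the strict monotonicity of $\phi$. The second requires that $q$ can be recovered from a minimizer of $C(q,\cdot)$, which is what strict concavity provides.

\begin{theorem}\label{th:consistency}
Under Assumption~\ref{as:loss}, the pair $(\phi,\psi)$ is conformally consistent if and only if $C^*$ is strictly concave on $[0,1]$.
\end{theorem}
\begin{proof}
Suppose that $C^*$ is strictly concave. Take $\lambda$ from Lemma~\ref{lemma:link}, so that $\omega(\rho)\to0$ as $\rho\to0$. Let $f_n$ be a minimizing sequence. It suffices to show that both integrals in \eqref{eq:gap} tend to zero along $f_n$. For this, it suffices to show that every subsequence has a further subsequence along which they do.

By Proposition~\ref{prop:slackness}, both integrands in \eqref{eq:slackness} tend to zero in $L^1$. Passing to a subsequence, we may assume that they tend to zero almost everywhere.

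Fix $(z,z')$ with $z'\in B_\e(z)$ at which the first integrand tends to zero. If $f_n(z')-I_\e f_n(z)$ did not tend to zero, then along a subsequence $I_\e f_n(z)\to a$ and $f_n(z')\to a'$ with $a<a'$. The integrand would tend to $\phi(a)-\phi(a')>0$, which is impossible. Hence $f_n(z')-I_\e f_n(z)\to0$ $\gamma$-a.e.

Next fix $z$ at which the second integrand tends to zero. Since $C(q^*(z),\cdot)$ is continuous, every limit point of $f_n(z)$ lies in $M(q^*(z))$. Hence $\lambda(f_n(z))\to q^*(z)$. By bounded convergence, both integrals in \eqref{eq:gap} tend to zero.

Now suppose that $C^*$ is not strictly concave. Lemma~\ref{lemma:link} gives $a\in M(q)\cap M(q')$ with $q<q'$. Take two labels and a separated distribution with equally likely inputs $x_1,x_2$, where $\pi(x_1,1)=q$ and $\pi(x_2,1)=q'$. Some minimizer $f$ of $R$ equals $a$ on both $B_\e(x_1,1)$ and $B_\e(x_2,1)$. Given $\rho$, put $\tau=a-\rho/2$, so that $r_{\tau,\rho}\circ f=1/2$ on these two balls. Changing this value to $0$ on the first ball and to $1$ on the second preserves the size and raises the coverage by $(q'-q)/4$. So $G_\rho(f)\ge(q'-q)/4$ for all $\rho$, and the constant sequence $f_n=f$ violates consistency.
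\end{proof}

For instance, the convex pairs $(2-2a,\,a^2)$ and $(-\log a,\,a)$ are conformally consistent, with $C^*(q)=2q-q^2$ and $C^*(q)=q-q\log q$. A weighted sum of soft miscoverage and soft size corresponds to the pair $(1-a,\,ca)$. It has $C^*(q)=\min(q,c)$, so it cannot serve all coverage levels.

\section{Quantitative Bounds for the Log-Partition Risk}\label{sec:quantitative}

Theorem~\ref{th:consistency} gives no rate and does not say how to choose $\rho$. We now obtain both for the \emph{log-partition risk}, defined for bounded Borel $f\colon\cZ\to\R$ by
\[
\Rlog(f)=-\int I_\e f\,d\PP+\log\int e^f\,d\mu .
\]
This risk is convex in $f$ and unchanged by adding a constant to $f$. It differs from the adversarial cross-entropy in two ways: the partition function is evaluated at the clean input, and its logarithm is taken after averaging over inputs. Write $\Rlog^*$ for its infimum.

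\begin{lemma}\label{lemma:entropy}
We have $\Rlog^*=-\int q^*\log q^*\,d\mu$, and bounded continuous scores approach this infimum. Among the attacks that have a density $q$ with respect to $\mu$, the attack $\PP^*$ is the unique maximizer of the entropy $-\int q\log q\,d\mu$.
\end{lemma}
The proof is in Appendix~\ref{app:minimax}. The next bound involves neither $K$, nor $d$, nor $\e$.

\begin{theorem}\label{th:bound}
Let $f$ be a bounded Borel score and put $\Delta=\Rlog(f)-\Rlog^*$. For every $\rho>0$,
\[
G_\rho(f)\le\frac\Delta\rho+\frac\rho8 .
\]
In particular, if $\Delta>0$ and $\rho=\sqrt{8\Delta}$, then $G_\rho(f)\le\sqrt{\Delta/2}$.
\end{theorem}
\begin{proof}
We remove the predictor $r_{\tau,\rho}\circ f$ from the score and put a competitor in its place. After subtracting a constant from $f$, we may take $\tau=0$. Let $p=r_{0,\rho}\circ f$, and let $p'$ be any predictor with $\Size(p')\le\Size(p)$. Define
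\[
u=f-\rho p,\qquad g=u+\rho p' .
\]
The map $a\mapsto a-\rho\,r_{0,\rho}(a)$ is continuous and non-decreasing. Hence \eqref{eq:commute} gives $I_\e u=I_\e f-\rho I_\e p$. Since $I_\e g\ge I_\e u+\rho I_\e p'$,
\begin{equation}\label{eq:first}
\int I_\e g\,d\PP\ge\int I_\e f\,d\PP+\rho\big(\Cov(p')-\Cov(p)\big).
\end{equation}
Next, $p=1$ where $u>0$, and $p=0$ where $u<0$. So $(e^u-1)(p'-p)\le0$ everywhere, and
\[
\int e^u(p'-p)\,d\mu\le\int(p'-p)\,d\mu\le0 .
\]
For $v\in[0,1]$, convexity and Hoeffding's lemma \citep{hoeffding} give
$e^{\rho v}\le1+(e^\rho-1)v\le e^{\rho v+\rho^2/8}$. Therefore
\begin{equation}\label{eq:second}
\int e^g\,d\mu\le\int e^u\big(1+(e^\rho-1)p'\big)\,d\mu\le\int e^u\big(1+(e^\rho-1)p\big)\,d\mu\le e^{\rho^2/8}\int e^f\,d\mu .
\end{equation}
Combining \eqref{eq:first} and \eqref{eq:second},
\[
\Rlog^*\le\Rlog(g)\le\Rlog(f)-\rho\big(\Cov(p')-\Cov(p)\big)+\rho^2/8 .
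\]
Rearrange and take the supremum over $p'$.
\end{proof}

The constant in $\sqrt{\Delta/2}$ cannot be improved. Take a single input, two labels with probabilities $(1\pm\theta)/2$, and $f\equiv0$. Then $\Delta=\theta^2/2+O(\theta^4)$. For every $\rho$, the predictor of size $1$ built from $f$ is $p\equiv1/2$. Its coverage gap is $\theta/2=(1+o(1))\sqrt{\Delta/2}$ as $\theta\to0$.

In practice, $I_\e f$ is replaced by a certificate $b$ obtained from a verifier or a Lipschitz bound. The theorem survives this replacement, provided the same certificate is used in the risk.

\begin{corollary}\label{cor:finite}
The sets \eqref{eq:conformal} satisfy
\[
\Pr\big(Y\in\hat C(x')\text{ for all $x'$ with }\|x'-X\|\le\e\big)\ge1-\alpha .
\]
Let $\delta\in(0,1)$, and put
\[
\Delta_b=-\int b\,d\PP+\log\int e^f\,d\mu-\Rlog^*,\qquad
\xi=\frac{\Delta_b}\rho+\frac\rho8+\frac1m+\sqrt{\frac{\log(1/\delta)}{2m}} .
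\]
If $\xi<\alpha$, then $\Size(r_{\tau,\rho}\circ f)\le L(\alpha-\xi)$ with probability at least $1-\delta$ over the calibration.
\end{corollary}

Because continuous scores approach $\Rlog^*$, the optimum can be reached from data without any smoothness assumption.

\begin{corollary}\label{cor:universal}
Fix $\alpha$, $\e$ and $(\cY,\nu)$. There is a learning procedure that, for every distribution satisfying Assumption~\ref{as:density}, has robust coverage at least $1-\alpha$ at every sample size and has expected size converging to $L(\alpha)$.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:calibration}.

We close with two ways of measuring size under attack. The first is $\int S_\e p\,d\mu$, which counts every label that some perturbation can bring into the set. Theorem~\ref{th:bound} holds for this size, with $\int e^{S_\e f}\,d\mu$ in the risk. Indeed, $S_\e p=r_{0,\rho}\circ S_\e f$ and $S_\e g\le S_\e f-\rho S_\e p+\rho S_\e p'$, so the derivation of \eqref{eq:second} applies to $S_\e f$, $S_\e p$ and $S_\e p'$. The second is the size at the worst single perturbation,
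\[
W(p)=\E\sup_{\|x'-X\|\le\e}\sum_yp(x',y).
\]
Here an optimal score need not exist, so no surrogate can be consistent at all levels.

\begin{prop}\label{prop:worst}
For $\e=1$, there is a distribution on $\R\times\{1,\dots,5\}$ with the following property. If $p_1$ and $p_2$ minimize $W$ subject to robust coverage at least $0.8$ and at least $0.9$ respectively, then they are not non-decreasing functions of a common score.
\end{prop}
The proof is in Appendix~\ref{app:worst}.

\section{Conclusion}

The smallest adversarially robust prediction sets are the superlevel sets of the density of the attack of maximum entropy. A pair of losses learns them exactly when $C^*$ is strictly concave, provided the calibrated threshold carries a little noise. For the log-partition risk, the loss in coverage is at most $\sqrt{\Delta/2}$. These results are statistical, and they do not address the cost of minimizing the risk over a given family of networks. It also remains to determine how close a single score can come to the optimal worst-case size $W$ at all levels.

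\appendix

\section{The Usual Scores Can Fail: Proof of Proposition~\ref{prop:baselines}}\label{app:baselines}

\begin{proof}[Proof of part 1]
Take distinct inputs $x_1,\dots,x_K$ at mutual distances at most $\e$, and give $x_j$ the label $j$. Let $x_1$ have probability $1-\alpha$, and let the others share the rest equally. Always predicting $\{1\}$ shows that $L(\alpha)\le1$.

Each ball $B_\e(x_j,j)$ contains a point where $\pi=0$. So $\Cov(r\circ\pi)=r(0)$, while $\Size(r\circ\pi)\ge Kr(0)$. Also $S_\e\pi(x_j,y)=1$ for all $j$ and $y$. So $\Size(r\circ S_\e\pi)=Kr(1)$, while $\Cov(r\circ S_\e\pi)\le r(1)$. In both cases the size is at least $K$ times the coverage.
\end{proof}

\begin{proof}[Proof of part 2]
Let $v_1,\dots,v_K$ be the unit vectors. Give each example $(\e v_j,j)$ probability $(1-\alpha)/K$. Put the remaining mass $\alpha$ at an input $x_0$ with $\|x_0\|>3\e$, with a label uniform on $\{1,\dots,K-1\}$. The predictor $p(x,j)=\one_{\|x-\e v_j\|\le\e}$ includes only the label $j$ at $\e v_j$, and nothing at $x_0$. Its coverage and size both equal $1-\alpha$, so $L(\alpha)\le1-\alpha$.

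Each $\e v_j$ can be perturbed to $0$. By the concavity of the logarithm, every normalized score satisfies
\begin{align*}
\int S_\e(-\log f)\,d\PP&\ge-\frac{1-\alpha}K\sum_{j\le K}\log f(0,j)-\frac\alpha{K-1}\sum_{j<K}\log f(x_0,j)\\
&\ge(1-\alpha)\log K+\alpha\log(K-1).
\end{align*}
This value is attained by the score that is uniform on the first $K-1$ labels within distance $\e$ of $x_0$, and uniform on all labels elsewhere. By strict concavity, every minimizer has $f(0,j)=1/K$ for all $j$ and $f(x_0,j)=1/(K-1)$ for $j<K$. Consequently $\Cov(r\circ f)\le r(\frac1{K-1})$, and
\[
\Size(r\circ f)\ge\alpha(K-1)\,r\big(\tfrac1{K-1}\big)\ge\alpha(K-1)(1-\alpha)\ge\alpha(K-1)L(\alpha).\qedhere
\]
\end{proof}

\section{The Optimal Attack: Proofs of Theorem~\ref{th:minimax} and Lemma~\ref{lemma:entropy}}\label{app:minimax}

We use the following case of the minimax theorem of \citet{sion}. Let $\mathcal F$ and $\cA$ be convex subsets of topological vector spaces, with $\cA$ compact. If $\Lambda\colon\mathcal F\times\cA\to\R$ is concave and continuous in its first argument, and convex and continuous in its second, then $\sup_{\mathcal F}\min_{\cA}\Lambda=\min_{\cA}\sup_{\mathcal F}\Lambda$.

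\begin{proof}[Proof of Theorem~\ref{th:minimax}]
\emph{Duality.} The couplings that define attacks form a convex set. This set is weakly closed, because the constraint $z'\in B_\e(z)$ is closed. It is tight, because $\PP$ is tight and $\bigcup_{z\in F}B_\e(z)$ is compact for compact $F$. By Prokhorov's theorem it is compact, so its image $\cA$ is convex and weakly compact.

Let $\mathcal F$ be the set of continuous functions $\cZ\to[0,1]$ with the uniform norm, and define
\[
\Lambda(f,\QQ)=\int f\,d\QQ-\frac12\int f^2\,d\mu,\qquad J(f)=\int I_\e f\,d\PP-\frac12\int f^2\,d\mu .
\]
For $f\in\mathcal F$ we have $J(f)=\min_{\QQ\in\cA}\Lambda(f,\QQ)$. One inequality is \eqref{eq:weak}. For the other, fix $\kappa>0$ and a dense sequence $h_i$ in the closed $\e$-ball. Move $(x,y)$ to $(x+h_i,y)$, for the first $i$ with $f(x+h_i,y)<I_\e f(x,y)+\kappa$. This Borel map defines an attack with $\Lambda(f,\QQ)\le J(f)+\kappa$.

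Sion's theorem now gives an attack $\PP^*$, with a coupling $\gamma$, such that
\begin{equation}\label{eq:sion}
\Lambda(f,\PP^*)\le\sup_{\mathcal F}J\qquad\text{for all }f\in\mathcal F .
\end{equation}
Every Borel $f\colon\cZ\to[0,1]$ is a limit in $L^1(\mu+\PP^*)$ of members of $\mathcal F$, so \eqref{eq:sion} holds for such $f$ too.

\emph{Complementary slackness.} Write $\PP^*=q\mu+\PP_s$, where $\PP_s$ is concentrated on a Borel set $N$ with $\mu(N)=0$. Let $\bar f=\min(q,1)$ off $N$ and $\bar f=1$ on $N$. For any Borel $f\colon\cZ\to[0,1]$,
\[
\Lambda(\bar f,\PP^*)-\Lambda(f,\PP^*)=\int\Big[(q-\bar f)(\bar f-f)+\frac12(\bar f-f)^2\Big]\,d\mu+\int(1-f)\,d\PP_s .
\]
The product $(q-\bar f)(\bar f-f)$ is non-negative $\mu$-a.e. Choose $f_n\in\mathcal F$ with $J(f_n)\ge\sup_{\mathcal F}J-2^{-n}$. By \eqref{eq:sion},
\[
2^{-n}\ge\Lambda(\bar f,\PP^*)-J(f_n)\ge\frac12\int(\bar f-f_n)^2\,d\mu+\int(1-f_n)\,d\PP_s+\int\big[f_n(z')-I_\e f_n(z)\big]\,d\gamma .
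\]
The three integrands are non-negative and their integrals are summable in $n$, so they tend to zero almost everywhere. Thus $f_n\to\bar f$ both $\mu$-a.e.\ and $\PP^*$-a.e., and $I_\e f_n(z)\to\bar f(z')$ $\gamma$-a.e.

Define $q^*=\limsup_nf_n$ at every point. Then $q^*=\bar f$ $(\mu+\PP^*)$-a.e., which gives the last claim of the theorem. Moreover $I_\e q^*\ge\limsup_nI_\e f_n$ everywhere, so $I_\e q^*(z)\ge q^*(z')$ $\gamma$-a.e. The reverse inequality holds because $z'\in B_\e(z)$. This proves the second part of \eqref{eq:saddle}.

\emph{The density.} Let $A=\{q^*=1\}$. For $\gamma$-a.e.\ $(z,z')$, the relation $z'\in A$ implies $I_\e q^*(z)=1$, and hence $z\in A$. With Assumption~\ref{as:density}, this gives $\PP^*(A)\le\PP(A)\le\mu(A)$. On the other hand, $\PP_s$ is concentrated on $A$, and $A=\{q\ge1\}$ up to a $\mu$-null set. Therefore
\[
0\ge\PP^*(A)-\mu(A)=\PP_s(\cZ)+\int(q-1)_+\,d\mu .
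\]
So $\PP_s=0$ and $q\le1$ $\mu$-a.e., which means that $d\PP^*=q^*\,d\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:entropy}]
Write $H(q)=-\int q\log q\,d\mu$. Let $\QQ$ be an attack with density $q$, and let $f$ be a bounded score. By Jensen's inequality,
\[
\int f\,d\QQ+H(q)=\int\log(e^f/q)\,d\QQ\le\log\int e^f\,d\mu .
\]
Together with \eqref{eq:weak}, this gives $H(q)\le\Rlog^*$.

Now take $f_n$ from Theorem~\ref{th:minimax} and $\kappa>0$. The scores $\log(f_n+\kappa)$ are bounded and continuous. By \eqref{eq:commute} and bounded convergence,
\[
\Rlog\big(\log(f_n+\kappa)\big)\to-\int q^*\log(q^*+\kappa)\,d\mu+\log(1+\kappa K)\le H(q^*)+\kappa K .
\]
Letting $\kappa\to0$ shows that the infimum over bounded continuous scores is at most $H(q^*)$. Hence it equals both $\Rlog^*$ and $H(q^*)$, and $q^*$ maximizes the entropy. The maximizer is unique because $H$ is strictly concave and $\cA$ is convex.
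\end{proof}

\section{Pointwise Minimizers: Proof of Lemma~\ref{lemma:link}}\label{app:losses}

\begin{proof}
Let $q<q'$, $a\in M(q)$ and $a'\in M(q')$, and suppose that $a'<a$. Since $q'>0$, we have $\phi(a)<\phi(a')<\infty$. Adding $C(q,a)\le C(q,a')$ to $C(q',a')\le C(q',a)$ gives $(q'-q)(\phi(a')-\phi(a))\le0$, a contradiction. Hence $\max M(q)\le\min M(q')$, and $\sigma$ is non-decreasing.

If $a\in M(q)\cap M(q')$, then the concave function $C^*$ lies below the affine function $C(\cdot,a)$ and meets it at $q$ and $q'$. So $C^*$ is affine on $[q,q']$. Strict concavity therefore forces $\max M(q)<\min M(q')$ whenever $q<q'$. In that case define $\lambda(a)=\sup\{q:\sigma(q)\le a\}$, with $\sup\emptyset=0$. This function is non-decreasing and equals $q$ on $M(q)$. It maps onto $[0,1]$, so it has no jumps. A bounded monotone continuous function is uniformly continuous.

If $C^*$ is not strictly concave, it is affine on some interval $[q,q']$ with $0<q<q'<1$. Take $a\in M((q+q')/2)$. The affine function $C(\cdot,a)$ lies above $C^*$ and touches it at the midpoint of the interval. So the two agree on the whole interval, and $a\in M(q)\cap M(q')$.
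\end{proof}

\section{Calibration: Proofs of Corollaries~\ref{cor:finite} and~\ref{cor:universal}}\label{app:calibration}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $k=\lfloor\alpha(m+1)\rfloor$ and $V=b(X,Y)-\rho U$. The distribution function $F$ of $V$ is continuous, and $1-F(t)=\int r_{t,\rho}\circ b\,d\PP$. By exchangeability, $\Pr(V\ge\tau)=1-k/(m+1)\ge1-\alpha$. On this event, $Y\in\hat C(x')$ for every perturbation $x'$, because $f(x',Y)\ge b(X,Y)$.

The variable $F(\tau)$ is the $k$-th smallest of $m$ independent uniform variables, and $|k/m-\alpha|\le1/m$. By Hoeffding's inequality, for $v>0$ each of the events
\begin{equation}\label{eq:quantile}
F(\tau)<\alpha-1/m-v,\qquad F(\tau)>\alpha+1/m+v
\end{equation}
has probability at most $e^{-2mv^2}$. Let $p=r_{\tau,\rho}\circ f$. Since $r_{\tau,\rho}$ is $1/\rho$-Lipschitz,
\[
\Cov(p)\le1-F(\tau)+\frac1\rho\int(I_\e f-b)\,d\PP .
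\]
Adding the bound of Theorem~\ref{th:bound} gives $\Gamma(\Size(p))\le1-F(\tau)+\Delta_b/\rho+\rho/8$. By \eqref{eq:quantile}, the right side is at most $1-\alpha+\xi$ with probability at least $1-\delta$. Now apply Lemma~\ref{lemma:size}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Let $g_1,g_2,\dots$ be uniformly dense in the compactly supported continuous functions on $\cZ$, listed with repetitions so that $\|g_j\|_\infty\le j$. Every bounded continuous score is the locally uniform limit of a uniformly bounded sequence of these functions. Along such a sequence $\Rlog$ converges, by bounded convergence. Lemma~\ref{lemma:entropy} thus gives $\inf_j\Rlog(g_j)=\Rlog^*$.

Split the data into four parts of size $n$, and put $\alpha_n=\alpha-n^{-1/4}$. If $\alpha_n<1/n$, return $\cY$. Otherwise proceed as follows, always with the certificate $b=I_\e\hat f$.
\begin{enumerate}
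\item On the first part, let $\hat f$ minimize the empirical version of $\Rlog$ over the $g_j$ with $j\le\lceil(\log n)/10\rceil$.
\item On the second part, calibrate $\hat f$ at level $\alpha_n$ for each $\rho\in\{1,1/2,\dots,1/n\}$. Call the resulting predictors $p_\rho$.
\item On the third part, choose the width $\hat\rho$ for which $p_\rho$ has the smallest empirical size.
\item On the fourth part, calibrate $\hat f$ at level $\alpha$ with width $\hat\rho$. Return the sets \eqref{eq:conformal}, and call their predictor $\hat p$.
\end{enumerate}
The coverage guarantee follows from Corollary~\ref{cor:finite}, conditionally on the first three parts. As noted in Section~\ref{sec:sets}, the expected size is then at least $L(\alpha)$.

For the upper bound, consider step 1. The empirical risk of $g_j$ is built from one average of variables in $[-j,j]$ and the logarithm of one average of variables in $[Ke^{-j},Ke^j]$. Since $e^{2j}=O(n^{1/5})$, Hoeffding's inequality and a union bound show that the empirical risks converge to the true risks in probability, uniformly over the candidates. Hence $\Rlog(\hat f)\to\Rlog^*$ in probability.

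By \eqref{eq:quantile}, Hoeffding's inequality and a union bound, the following hold with probability tending to one:
\begin{itemize}
\item $|\Cov(p_\rho)-(1-\alpha_n)|<n^{-1/4}/2$ for all $n$ widths;
\item $|\Cov(\hat p)-(1-\alpha)|<n^{-1/4}/2$;
\item every empirical size in step 3 is within $Kn^{-1/4}$ of the true size.
\end{itemize}
On this event $\Cov(\hat p)<\Cov(p_{\hat\rho})$. The two predictors share their score and width, so $\hat p$ has the larger threshold. Therefore
\[
\Size(\hat p)\le\Size(p_{\hat\rho})\le\min_\rho\Size(p_\rho)+2Kn^{-1/4}.
\]
Fix an integer $j$ with $\rho=1/j<4\alpha$. Theorem~\ref{th:bound} gives $\Gamma(\Size(p_\rho))\le1-\alpha+\rho/4$ with probability tending to one, and then $\Size(p_\rho)\le L(\alpha-\rho/4)$ by Lemma~\ref{lemma:size}. All sizes are at most $K$, so $\limsup_n\E\Size(\hat p)\le L(\alpha-\rho/4)$. Let $j\to\infty$ and use the continuity of $L$.
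\end{proof}

\section{Worst-Case Size: Proof of Proposition~\ref{prop:worst}}\label{app:worst}

\begin{proof}
Take the inputs $(x_1,\dots,x_5)=(-2,0,\frac32,2,4)$ with probabilities $(1,2,1,2,4)/10$, and give $x_j$ the label $j$. For a predictor $p$, put $u_j=I_\e p(x_j,j)$. Then
\[
10\Cov(p)=u_1+2u_2+u_3+2u_4+4u_5 .
\]
The predictor $(x,j)\mapsto u_j\one_{|x-x_j|\le1}$ has the same coverage and lies below $p$. Its sizes at the inputs $-1$, $1$ and $3$ are $A=u_1+u_2$, $B=u_2+u_3+u_4$ and $D=u_4+u_5$. On each of the five balls, its size is largest at one of these three inputs. Hence
\[
10\,W(p)\ge A+2\max(A,B)+B+2\max(B,D)+4D,
\]
with equality for that predictor. In particular,
\begin{align*}
10\,W(p)&\ge3A+3B+4D=3u_1+6u_2+3u_3+7u_4+4u_5,\\
10\,W(p)&\ge A+5B+4D=u_1+6u_2+5u_3+9u_4+4u_5 .
\end{align*}

In the first bound, the costs per unit of coverage are $(3,3,3,\frac72,1)$. Subject to coverage at least $0.8$, it is therefore uniquely minimized over $u\in[0,1]^5$ by $(1,1,1,0,1)$. In the second bound, the costs are $(1,3,5,\frac92,1)$. Subject to coverage at least $0.9$, it is uniquely minimized by $(1,1,0,1,1)$. Each bound is attained at its minimizer, with values $16$ and $20$. So $p_1$ has $(u_3,u_4)=(1,0)$ and $p_2$ has $(u_3,u_4)=(0,1)$.

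Suppose that $p_1$ and $p_2$ are non-decreasing functions of one score $f$. From $p_1$, some point of $B_\e(x_4,4)$ has a lower score than every point of $B_\e(x_3,3)$. From $p_2$, some point of $B_\e(x_3,3)$ has a lower score than every point of $B_\e(x_4,4)$. These two statements are incompatible.
\end{proof}

\end{document}
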